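\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbf H}
\newcommand{\Lag}{\mathsf L}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\kR}{\kappa_{\mathrm R}}
\newcommand{\kL}{\kappa_{\mathrm L}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Minimax prediction in functional linear processes:\\ unit roots, non-invertibility and left-regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear processes include the causal autoregressive, moving average and ARMA models of functional time series. We determine their minimax one-step prediction error, up to multiplicative constants, in the following setting. The innovations are Gaussian, with covariance eigenvalues of order $j^{-a}$, $a>1$. The coefficients decay geometrically and have right-regularity $r\in[1,2]$ and left-regularity $l\in[0,2]$. Invertibility is not assumed, and the lower bounds hold locally at every such process. Let $d\ge0$ be the largest order of a pole of the inverse transfer function on the unit circle. If the transfer function has no root in the open unit disc, the rate is $n^{-ar/(ar+\max(1,2d))}$, so that a single unit root costs a power of $n$. If it has such a root, the rate is the slower of this one and $n^{-al/(al+1)}$. In particular, the left-regularity condition used for the functional autoregression, which corresponds to $l=0$, is exactly the point at which uniformly consistent prediction breaks down. One predictor, which is given neither the covariance, the roots nor any of the indices, attains all these rates without logarithmic loss.
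\end{abstract}

\section{Introduction}

Forecasting the next curve in a sequence is a central task of functional time series analysis. The standard models are treated in the monograph \cite{Bosq} and the survey \cite{MasPumo}. Most of them are linear processes in a Hilbert space,
\begin{equation}\label{model}
X_t=\varepsilon_t+\sum_{k\ge1}A_k\varepsilon_{t-k},\qquad t\in\mathbb Z,
\end{equation}
where the $\varepsilon_t$ are i.i.d.\ with covariance operator $\Sigma$ and the $A_k$ are bounded operators. The functional autoregression (FAR) is the case $A_k=\rho^k$.

For the FAR model, Mas and Roche \cite{MR} give matching lower and upper bounds on the prediction error, with rates of the kind known in functional regression \cite{CM}. They separate two properties of $\rho$. Right-regularity says that $\rho$ is insensitive to the high frequencies of its input, and it determines the rate. Left-regularity, $\|\Sigma^{-1/2}\rho\|_\infty<\infty$, says that the output of $\rho$ is smooth, and it affects only constants. Their ridge predictor is tuned with unknown quantities. They ask for adaptive procedures and for extensions to higher orders and to the processes (\ref{model}).

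Less is known beyond autoregressions. Aue, Dubart Norinho and H\"ormann \cite{ADH} and Klepsch, Kl\"uppelberg and Wei \cite{KKW} predict from principal component scores. Klepsch and Kl\"uppelberg \cite{KK} obtain rates for invertible linear processes whose dependence structure is known. Estimation of invertible processes is studied in \cite{AK,KRA}, and prediction with long memory in \cite{DR}. To our knowledge, these works provide no minimax lower bound for prediction and do not quantify the statistical cost of losing invertibility.

We find the minimax rate for Gaussian processes (\ref{model}) with geometrically decaying coefficients, when the eigenvalues of $\Sigma$ are of order $j^{-a}$. Regularity is measured by two indices $r\in[1,2]$ and $l\in[0,2]$, the condition $\|\Sigma^{-1/2}A_k\|_\infty<\infty$ being the case $(l,r)=(0,1)$. Call \emph{root} a point at which $I+\sum_kA_kz^k$ is not invertible, and let $d$ be the largest order of a pole of the inverse on the unit circle. Fix any such process and consider its small perturbations that do not worsen invertibility. The minimax risk over them is of order $n^{-\kappa}$, where
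\[
\kappa=\begin{cases}
\dfrac{ar}{ar+\max(1,2d)}&\text{if there is no root in the open unit disc},\\[3mm]
\min\left\{\dfrac{ar}{ar+\max(1,2d)},\ \dfrac{al}{al+1}\right\}&\text{otherwise.}
\end{cases}
\]
The FAR exponent $ar/(ar+1)$ therefore extends to all invertible processes of this type, and two new effects appear beyond them.

The first concerns roots on the circle, which arise when a series has been differenced too often in some direction. The best forecast then integrates the past $d$ times, and so it also integrates the errors made on infinitely many unknown coefficients. The second concerns roots inside the disc. For Gaussian vector ARMA models, reflecting such a root across the circle is a change of parameters \cite{LR}. For curves, the reflection turns an output direction of the coefficients into an input direction of the best forecast. Left-regularity then enters the rate, and at $l=0$ the minimax risk does not tend to zero.

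Our predictor is assembled from known devices: rational orthonormal filters \cite{NG}, sequential ridge regression \cite{ZK}, exponential weights with adaptive clipping \cite{Ger}, and the averaging over window lengths used for Markov chains in \cite{HJW}. The new ingredients are the two local lower bounds and an approximation of the best forecast that is sharp and uniform in the position of the roots.

Section 2 collects the tools from functional analysis. Section 3 presents the model, the predictor and the assumptions. Section 4 gives the lower bound, the upper bound and their consequences, and Section 5 discusses what remains open. The proofs are in Section 6 and the Appendix.

\section{Functional framework}

\subsection{Hilbert spaces and operators}

Let $\HH$ be a real separable Hilbert space of infinite dimension, complexified when needed. We write $x\otimes y$ for the operator $h\mapsto\langle h,y\rangle x$, $\|\cdot\|_\infty$ for the operator norm, and $\|\cdot\|_2$ for the norm of the Hilbert--Schmidt class $\mathcal S_2$. The symbol $\top$ denotes transposition without conjugation. Integrals without limits are taken over the unit circle, with its uniform probability measure. For a power series $F(z)=\sum_kF_kz^k$ with values in $\mathbb C$, $\HH$ or $\mathcal S_2$, we set $\|F\|_{H^2}^2=\sum_k\|F_k\|^2=\int\|F\|^2$, using the Hilbert norm of the space of values. Recall that $\|F(z)\|^2\le\|F\|_{H^2}^2/(1-|z|)$ for $|z|<1$.

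If $T\in\mathcal S_2$ has eigenvalues $t_i$, then $\sum|t_i|^2\le\|T\|_2^2$, and its Carleman determinant is ${\det}_2(I+T)=\prod_i(1+t_i)e^{-t_i}$. This determinant is analytic in $T$ and vanishes exactly when $I+T$ is not invertible. It satisfies
\begin{gather}
{\det}_2\big((I+T)(I+T')\big)={\det}_2(I+T)\,{\det}_2(I+T')\,e^{-\tr(TT')},\label{prod}\\
|{\det}_2(I+T)|\le e^{\|T\|_2^2/2},\qquad \big\|{\det}_2(I+T)\,(I+T)^{-1}\big\|_\infty\le e^{(1+\|T\|_2^2)/2}.\label{carl}
\end{gather}
See \cite[Section XI.6]{DS} and \cite[Chapter 9]{Simon}.

\subsection{Gaussian functional data}

Let $\varepsilon_t$ be i.i.d.\ $\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenbasis $(e_j)$. Let $\xi_t=\Sigma^{-1/2}\varepsilon_t$ denote the sequence of standardized coordinates of $\varepsilon_t$. It is not an element of $\HH$, but $T\xi_t$ is one for every $T\in\mathcal S_2$. With $\Lag$ the lag operator, $\E\|F(\Lag)\xi_t\|^2=\|F\|_{H^2}^2$.

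We use three classical facts about centered Gaussian vectors \cite{LT,DaSz}.
\begin{description}
\item[G1] In a Hilbert space, $\mathbb P(\|W\|^2>x\,\E\|W\|^2)\le2e^{-x/4}$.
\item[G2] (Anderson) If the covariance of $W$ is dominated by that of $W'$, every continuous seminorm of $W$ is stochastically dominated by the same seminorm of $W'$.
\item[G3] (Chevet, Gordon) Let $\mathbf G$ have independent standard normal entries. Then $\|T\mathbf GT'\|_\infty$ has mean at most $\|T\|_2\|T'\|_\infty+\|T\|_\infty\|T'\|_2$, and exceeds its mean by $x\|T\|_\infty\|T'\|_\infty$ with probability at most $e^{-x^2/2}$. If $\mathbf G$ is $m\times k$ with $k\le m$, its smallest singular value is below $\sqrt m-\sqrt k-x$ with probability at most $e^{-x^2/2}$.
\end{description}

\section{Model}

We describe (\ref{model}) through the standardized coefficients $K_k=\Sigma^{-1/2}A_k\Sigma^{1/2}$ and the transfer function $K(z)=I+\sum_{k\ge1}K_kz^k$. Thus
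\[
X_t=\Sigma^{1/2}Y_t,\qquad Y_t=K(\Lag)\xi_t .
\]
Both $K$ and $\Sigma$ are unknown, and $X_1,\dots,X_n$ are observed, with $n\ge4$. Let $f_t=\E[X_t\mid X_{t-1},X_{t-2},\dots]$. The risk of a predictor $\widetilde X$, that is, of a measurable function of the observations, is
\[
\mathcal R_n(\widetilde X)=\E\|\widetilde X-f_{n+1}\|^2=\E\|\widetilde X-X_{n+1}\|^2-\E\|f_{n+1}-X_{n+1}\|^2 .
\]
The same trajectory is used for learning and for prediction. In the FAR model $f_{n+1}=\rho X_n$. All the rates below are unchanged if $f_{n+1}$ is replaced by $\E[X_{n+1}\mid X_1,\dots,X_n]$, by Lemma \ref{wold}.

\subsection{Estimation procedure}\label{sec:est}

Put $n_0=\lfloor n/2\rfloor$ and $\widehat C=n_0^{-1}\sum_{t=1}^{n_0}X_t\otimes X_t$. We first define forecasts of $X_t$ from $X_1,\dots,X_{t-1}$, for $n_0<t\le2n_0$.

\paragraph{Filters.} A \emph{tuning} is a pair $\nu=(\mu,\zeta)$. Here $\mu=2^{-i}$ for an integer $0\le i\le\log^2n$, and $\zeta=(\zeta_j)_{j\ge1}$ is a sequence of points of the open unit disc whose real and imaginary parts are multiples of $1/n$, with $\zeta_j=0$ for $j>\lceil\log n\rceil$. The Takenaka--Malmquist functions
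\[
\phi_j(z)=\frac{\sqrt{1-|\zeta_j|^2}}{1-\zeta_jz}\prod_{i<j}\frac{z-\bar\zeta_i}{1-\zeta_iz}=\sum_{k\ge0}\phi_{j,k}z^k,\qquad j\ge1,
\]
form an orthonormal basis of the scalar space $H^2$ \cite{NG}. With $w_j=e^{-\sqrt j}$, define the regressor
\begin{equation}\label{feat}
x_t=\Big(w_j\,\mu^{-1}(\widehat C+\mu I)^{1/2}\sum_{k<n_0}\phi_{j,k}X_{t-1-k}\Big)_{j\ge1}\in\ell^2(\HH).
\end{equation}
Only finitely many of its components are nonzero.

\paragraph{Ridge regression.} Set
\[
V_t=nI+\sum_{n_0<s\le t}x_s\otimes x_s,\qquad \widehat y_t=\sum_{n_0<s<t}\langle V_{t-1}^{-1}x_t,x_s\rangle X_s,\qquad g_t=\langle V_{t-1}^{-1}x_t,x_t\rangle .
\]
The tuning $\nu$ issues the forecast $y_{t,\nu}=\mathbf 1\{g_t\le1\}\,\mathrm{Re}\,\widehat y_t$. Let $\mathcal T$ consist of all tunings and one more element whose forecast is always $0$. Then $\log|\mathcal T|=O(\log^2n)$.

\paragraph{Aggregation.} Let $\beta_t=\max_{1\le s\le t}\|X_s\|$, and let $[\cdot]_t$ be the projection onto the centered ball of radius $\beta_{t-1}$. Let $\widehat f_t$ be the average of the $[y_{t,\nu}]_t$ over $\nu\in\mathcal T$, with weights proportional to
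\[
\exp\Big(-\frac1{8\beta_{t-1}^2}\sum_{n_0<s<t}\big\|[X_s]_s-[y_{s,\nu}]_s\big\|^2\Big).
\]
This defines $\widehat f_t$ as a function of $t-1$ consecutive curves. The final predictor applies each of these functions to the most recent curves:
\begin{equation}\label{pred}
\widehat X_{n+1}=\frac1{n_0}\sum_{t=n_0+1}^{2n_0}\widehat f_t(X_{n-t+2},\dots,X_n).
\end{equation}
It depends on the data alone.

\subsection{Assumptions}

Fix $a>1$, $l\in[0,2]$, $r\in[1,2]$, $R>1$ and $M\ge2$.

\subsubsection{Smoothness of the data}
\[
\mathbf A_1:\qquad M^{-1}j^{-a}\le\lambda_j\le Mj^{-a}\quad\text{for all }j\ge1 .
\]

\subsubsection{Regularity of the coefficients}

Let $\|T\|_{l,r}=\|\Sigma^{-l/2}T\|_\infty+\|T\Sigma^{-r/2}\|_\infty$. This is finite when $T=\Sigma^{l/2}T_1=T_2\Sigma^{r/2}$ for bounded $T_1,T_2$. We assume
\[
\mathbf A_2:\qquad \|K\|_*:=\sum_{k\ge1}R^k\|K_k\|_{l,r}\le M .
\]
In the original coordinates, the two terms of $\|K_k\|_{l,r}$ are $\|\Sigma^{-(1+l)/2}A_k\Sigma^{1/2}\|_\infty$ and $\|\Sigma^{-1/2}A_k\Sigma^{-(r-1)/2}\|_\infty$. Since $r\ge1$, each $K_k$ is Hilbert--Schmidt.

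\begin{remark}\label{arma}
For a FAR process, the conditions $\|\rho\|_\infty<1$ and $\|\Sigma^{-1/2}\rho\|_\infty<\infty$ of \cite{MR} give $\mathbf A_2$ with $(l,r)=(0,1)$, for some $R$ and $M$. More generally, consider a functional ARMA process of any orders, so that $K=K_{\rm ar}^{-1}K_{\rm ma}$ for two operator polynomials equal to $I$ at $0$. Suppose their other coefficients have finite norm $\|\cdot\|_{l,r}$ and $K_{\rm ar}$ is invertible on the closed unit disc. Then $\mathbf A_2$ holds for some $R$ and $M$, because
\[
K-I=K_{\rm ar}^{-1}(K_{\rm ma}-K_{\rm ar})=K_{\rm ma}-K_{\rm ar}+(I-K_{\rm ar})(K-I).
\]
\end{remark}

\subsubsection{Roots}

A root of $K$ is a point where $K(z)$ is not invertible. It is \emph{interior} if $|z|<1$. By (\ref{carl}), $K^{-1}$ is meromorphic in $|z|<R$. Let $d(K)$ be the largest order of its poles on the unit circle, with $d(K)=0$ if there are none. The identity $(I+TT')^{-1}=I-T(I+T'T)^{-1}T'$ shows that $I+\sum A_kz^k$ has the same roots and pole orders. For autoregressive polynomials, the analogous index is the order of integration \cite{FP}. For an integer $d\ge0$, the uniform version of $d(K)\le d$ is
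\[
\mathbf A_3(d):\qquad \|K(z)^{-1}\|_\infty\le M(1-|z|)^{-d}\quad\text{whenever }1-1/M\le|z|<1 .
\]

\section{Main results}

Define the classes
\begin{gather*}
\mathfrak M=\{(K,\Sigma):\mathbf A_1,\mathbf A_2\text{ hold}\},\qquad
\mathfrak M_d=\{(K,\Sigma)\in\mathfrak M:\mathbf A_3(d)\text{ holds}\},\\
\mathfrak M_d^+=\{(K,\Sigma)\in\mathfrak M_d:K\text{ has no interior root}\},
\end{gather*}
and the exponents
\[
\kR(d)=\frac{ar}{ar+D}\quad\text{with }D=\max(1,2d),\qquad\qquad\kL=\frac{al}{al+1}.
\]
The minimax risk of a set $\mathfrak N$ of models is $\mathfrak E_n(\mathfrak N)=\inf_{\widetilde X}\sup_{\mathfrak N}\mathcal R_n(\widetilde X)$.

\subsection{Lower bound}

Fix $(K^0,\Sigma)\in\mathfrak M$ and $0<\epsilon\le1$. The \emph{local model} $\mathfrak U_\epsilon(K^0)$ consists of the pairs $(K,\Sigma)$, with the same $\Sigma$, such that
\[
\|K-K^0\|_*\le\epsilon\qquad\text{and}\qquad\|K(z)^{-1}\|_\infty\le2\|K^0(z)^{-1}\|_\infty
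\]
at each point $z$ of the closed unit disc that is not a root of $K^0$. If $K^0$ has no root in that disc, the second condition follows from the first for small $\epsilon$.

\begin{theorem}\label{lower}
For every $(K^0,\Sigma)\in\mathfrak M$ and $0<\epsilon\le1$ there is $\underline c>0$ such that, for all large $n$:
\begin{enumerate}
\item[(i)] $\mathfrak E_n(\mathfrak U_\epsilon(K^0))\ge\underline c\,n^{-\kR(d)}$, where $d=d(K^0)$;
\item[(ii)] if $K^0$ has an interior root, then also $\mathfrak E_n(\mathfrak U_\epsilon(K^0))\ge\underline c\,n^{-\kL}$.
\end{enumerate}
\end{theorem}

The alternatives used in the proof have exactly the roots of $K^0$. The bounds therefore apply to predictors that know $\Sigma$ and the roots.

\subsection{Upper bound}

\begin{theorem}\label{upper}
There is $\overline c$, depending only on $(a,l,r,R,M,d)$, such that the predictor (\ref{pred}) satisfies, for all $n\ge4$,
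\[
\sup_{\mathfrak M_d^+}\mathcal R_n(\widehat X_{n+1})\le\overline c\,n^{-\kR(d)},\qquad
\sup_{\mathfrak M_d}\mathcal R_n(\widehat X_{n+1})\le\overline c\,n^{-\min(\kR(d),\kL)} .
\]
Moreover, there is $d_0=d_0(a,r,R,M)$ such that the second bound, with $d=d_0$, holds over the whole class $\mathfrak M$.
\end{theorem}

\subsection{The minimax exponent}

\begin{corollary}\label{main}
For every $(K^0,\Sigma)\in\mathfrak M$ and $0<\epsilon\le1$ we have $\mathfrak E_n(\mathfrak U_\epsilon(K^0))\asymp n^{-\kappa}$, and (\ref{pred}) attains this rate, with $\kappa$ given by the following table.
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{|c|c|c|}\hline
&\text{no interior root}&\text{at least one interior root}\\\hline
d(K^0)=0&\dfrac{ar}{ar+1}&\min\Big\{\dfrac{ar}{ar+1},\dfrac{al}{al+1}\Big\}\\\hline
d(K^0)=d\ge1&\dfrac{ar}{ar+2d}&\min\Big\{\dfrac{ar}{ar+2d},\dfrac{al}{al+1}\Big\}\\\hline
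\end{array}
\]
For $M$ large enough, the two columns are also the minimax exponents of $\mathfrak M_d^+$ and $\mathfrak M_d$, and $\mathfrak E_n(\mathfrak M)\to0$ if and only if $l>0$.
\end{corollary}

As an example, take Brownian innovations, so that $a=2$, and $(l,r)=(0,1)$. At the process $X_t=\varepsilon_t-\varphi\langle\varepsilon_{t-1},e_1\rangle e_1$, the local minimax risk is of order $n^{-2/3}$ if $|\varphi|<1$, of order $n^{-1/2}$ if $|\varphi|=1$, and of order $1$ if $|\varphi|>1$.

\begin{remark}
With $a=1+\eta$ and $ar=1+\eta+\beta$, the first entry is the exponent $(1+\eta+\beta)/(2+\eta+\beta)$ of \cite{MR}. By Remark \ref{arma}, it is attained adaptively for regular causal autoregressions and invertible ARMA processes of any fixed unknown orders. Our classes differ from those of \cite{MR}, which allow non-Gaussian data and other eigenvalue sequences.
\end{remark}

\begin{remark}
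A process with interior roots has another Gaussian representation without them. The two representations have different local models, and the second column shows that regularity of the coefficients in (\ref{model}) does not pass uniformly from one to the other.
\end{remark}

The radius of a smoothness class usually affects only constants. For moving averages it can affect the exponent.

\begin{corollary}\label{stair}
Fix $\Sigma$ with $\lambda_j\asymp j^{-a}$ and a non-integer $\Lambda>0$. Consider the moving averages $K(z)=I+z\theta$ that satisfy $\mathbf A_2$, have no interior root, and obey $\|\theta\|_2^2\le\Lambda$. For $M$ large enough, their minimax risk is of order $n^{-ar/(ar+\max(1,2\lfloor\Lambda\rfloor))}$.
\end{corollary}

\section{Conclusion and Perspectives}

For Gaussian linear processes satisfying $\mathbf A_1$ and $\mathbf A_2$, the dynamics enter the minimax exponent in only two ways: through the largest pole order on the unit circle, and through the presence of an interior root. Adaptation to both, and to the regularity indices, costs only a constant.

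Several questions remain. With polynomially decaying coefficients the roots may accumulate on the circle, and one integer may no longer describe them. With non-Gaussian innovations and interior roots, the best forecast is in general nonlinear. We do not treat exponentially decaying eigenvalues or regularity indices above $2$. Finally, (\ref{pred}) combines $n^{O(\log n)}$ ridge regressions. The proof uses only $d_0$ nonzero poles, so polynomially many regressions suffice when $d_0$ is known, but a more economical search would be needed in practice.

\section{Proofs}

The first subsection gives a formula for $f_t$ and a stable approximation of it. The lower bound, the upper bound and the corollaries follow. The letter $c$ denotes positive constants that may change from line to line. Outside Section \ref{sec:lower} they depend only on $(a,l,r,R,M,d)$.

Under $\mathbf A_1$ and $\mathbf A_2$, both $\|K(z)-I\|_2$ and $\|K(z)-I\|_{l,r}$ are at most $c|z|$ for $|z|\le R$. Hence, for any finite family $(h_t)$ in $\HH$, and with $C$ the covariance of $X_t$,
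\begin{equation}\label{cov}
\Var\sum_t\langle Y_t,h_t\rangle\le c\sum_t\|h_t\|^2,\qquad\Sigma\le C\le c\Sigma .
\end{equation}

\subsection{Technical results about operators}

Let $(K,\Sigma)\in\mathfrak M$ and fix $1<R_1<R_2<R$. List the zeros of ${\det}_2K$ in $|z|\le R_2$, with multiplicity, as $z_1,\dots,z_N$, the interior ones being $z_1,\dots,z_{N_1}$. Put $\omega_i=\bar z_i$ for $i\le N_1$ and $\omega_i=1/z_i$ for $i>N_1$, so that $|\omega_i|\le1$. Let $p(z)=\prod_{i\le N}(1-\omega_iz)$. The next lemma is a quantitative form of root reflection by Blaschke factors \cite{LR}.

\begin{lemma}\label{factor}
We have $N\le d_0$ for a constant $d_0$, and
\begin{equation}\label{PK}
\Big\|K(z)^{-1}\prod_{i\le N}(1-z/z_i)\Big\|_\infty\le c\qquad(|z|\le R_1).
\end{equation}
There is a factorization $K=\widetilde KB$ with the following properties, where $\Theta=B(0)^{-1}B$.
\begin{enumerate}
\item[(a)] $\widetilde K$ is analytic in $|z|<R$ and invertible in $|z|<1$. The function $B$ is rational, contractive in the unit disc and unitary on the circle, and $\|B(0)^{-1}\|_\infty\le c$.
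\item[(b)] If $N_1=0$ then $\Theta=I$. Otherwise $\Theta$ is not a polynomial.
\item[(c)] $\|(\Theta-I)\Sigma^{-l/2}\|_\infty\le c$ on the unit circle, and $p(\Theta-I)\Sigma^{-l/2}$ is a polynomial bounded by $c$ on $|z|\le R_1$.
\item[(d)] $H=pBK^{-1}$ is analytic and bounded by $c$ on $|z|\le R_1$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} The function $\Delta={\det}_2K$ equals $1$ at $0$ and is bounded by $c$ on $|z|\le R$. Jensen's formula gives $N\le d_0$. Let $\Delta_1=\Delta/\prod_i(1-z/z_i)$. It is bounded by $c$ on $|z|=R$, hence inside. It equals $1$ at $0$ and has no zero in $|z|\le R_2$. Harnack's inequality for $\log(c/|\Delta_1|)$ gives $|\Delta_1|\ge1/c$ on $|z|\le R_1$. Together with (\ref{carl}), this proves (\ref{PK}).

Suppose $N_1\ge1$ and take a unit vector $u_1\in\ker K(z_1)$. Set
\[
\mathfrak b_1(z)=\frac{z-z_1}{1-\bar z_1z},\qquad B_1=I+(\mathfrak b_1-1)u_1\otimes u_1,\qquad K^{(1)}=KB_1^{-1}=K+(\mathfrak b_1^{-1}-1)(Ku_1)\otimes u_1 .
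\]
Since $K(z)u_1=(K(z)-K(z_1))u_1$, both $K^{(1)}-I$ and $\Sigma^{-l/2}(K^{(1)}-I)$ are analytic. Let $c_0$ bound $\|\Sigma^{-l/2}(K-I)\|_\infty$ on the closed unit disc. The identity $u_1=-(K(z_1)-I)u_1$ gives
\[
\|\Sigma^{-l/2}u_1\|\le c_0 .
\]
On the circle, $K^{(1)}-I=(K-I)B_1^{-1}+B_1^{-1}-I$. Hence $\|\Sigma^{-l/2}(K^{(1)}-I)\|_\infty\le3c_0$ there, and also inside by the maximum principle. By (\ref{prod}), the interior zeros of ${\det}_2K^{(1)}$ are $z_2,\dots,z_{N_1}$.

After $N_1$ such steps we obtain $\widetilde K$ and $B=B_{N_1}\cdots B_1$, with $\|\Sigma^{-l/2}u_i\|\le c$ for all $i$. If $N_1=0$ we take $B=I$. Since $\|K(z)-I\|_\infty\le c|z|$, all roots satisfy $|z_i|\ge1/c$, which bounds $B(0)^{-1}$. This proves (a). The determinant of $\Theta$ on the span of the $u_i$ is $\prod_i\mathfrak b_i/\mathfrak b_i(0)$, which has poles if $N_1\ge1$. This proves (b).

The expansion $B-I=\sum_iB_{N_1}\cdots B_{i+1}(\mathfrak b_i-1)u_i\otimes u_i$ bounds $(B-I)\Sigma^{-l/2}$ on the closed unit disc. As $\Theta-I=B(0)^{-1}(B-B(0))$, the first part of (c) follows. So does the second, since a polynomial of degree at most $N$ grows by at most a factor $R_1^N$ between the two circles.

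In the open unit disc, $H=p\widetilde K^{-1}$ is analytic. For $1\le|z|\le R_1$, write $H$ as the product of the polynomial $B\prod_{i\le N_1}(1-\bar z_iz)$, the function in (\ref{PK}), and $\prod_{i\le N_1}(1-z/z_i)^{-1}$. All three factors are analytic there and bounded by $c$ on $|z|=R_1$. The maximum principle gives (d). \qed

We now move the $\omega_i$ away from the circle. Let $0<\delta\le\min(1/2,R_1-1)$, and let $\zeta_1,\dots,\zeta_N$ satisfy
\begin{equation}\label{zeta}
|\zeta_i|\le1-\delta,\qquad|\zeta_i-\omega_i|\le3\delta .
\end{equation}
Put $q(z)=\prod_{i\le N}(1-\zeta_iz)$.

\begin{lemma}\label{damp}
On the unit circle $|p/q|\le c$, and $\int|p/q-1|^2\le c\delta$. If $\mathbf A_3(d)$ holds, or if $d=d_0$, then $\int\|H/q\|_\infty^2\le c\delta^{1-D}$.
\end{lemma}

\textbf{Proof.} The case $N=0$ is immediate. For $|z|=1$ let $\vartheta(z)=\min(1,\min_i|1-\zeta_iz|)$. Each $|1-\zeta_iz|$ is at least $\delta$ and at least $\frac12|1-e^{\mathrm i\arg\zeta_i}z|$. Therefore
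\begin{equation}\label{theta}
\int\vartheta^{-2k}\le c_k\,\delta^{1-\max(1,2k)},\qquad k=0,1,2,\dots
\end{equation}
Each factor of $p/q$ is within $3\delta/\vartheta\le3$ of $1$. Thus $|p/q-1|\le c\delta/\vartheta$, which gives the first two claims.

By (\ref{theta}), it remains to show that $\|H(z)\|_\infty\le c|q(z)|\vartheta(z)^{-d}$ on the circle. For $d=d_0$ this follows from $|q|\ge\vartheta^N$. Under $\mathbf A_3(d)$, fix $z$ and put $s=\vartheta(z)/(M(N+1))$ and $z^{(j)}=(1-js)z$. For $1\le j\le N$ we have $|1-\omega_iz^{(j)}|\le5|1-\zeta_iz|$, and so
\[
\|H(z^{(j)})\|_\infty\le|p(z^{(j)})|\,M(js)^{-d}\le c|q(z)|\vartheta(z)^{-d}.
\]
The $N$th derivative of $H$ is bounded on the closed unit disc by Lemma \ref{factor}(d). Hence
\[
\Big\|\sum_{j=0}^N(-1)^j\binom NjH(z^{(j)})\Big\|_\infty\le cs^N\le c|q(z)| .
\]
Isolating the term $j=0$ finishes the proof. \qed

Define the filter $\Phi=(p/q)\,\Sigma^{1/2}(I-\Theta K^{-1})$. It satisfies
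\begin{equation}\label{Phi}
q\Phi=\Sigma^{1/2}\big[p(I-\Theta)+B(0)^{-1}H(K-I)\big],\qquad\Phi K=(p/q)\,\Sigma^{1/2}(K-\Theta).
\end{equation}
Thus $\Phi(0)=0$, and $q\Phi$ is analytic and bounded in $\mathcal S_2$ on $|z|\le R_1$. On $|z|\le1+\delta/2$ we have $|q|\ge(\delta/2)^N$. Cauchy's estimate then gives, for every integer $k_0\ge0$,
\begin{equation}\label{tail}
\sum_{k>k_0}\|\Phi_k\|_2\le c\,\delta^{-N-1}(1+\delta/2)^{-k_0}.
\end{equation}

\begin{lemma}\label{wold}
We have $X_t-f_t=\Sigma^{1/2}\Theta(\Lag)\xi_t$. In particular $\Theta$ has real coefficients. Moreover,
\[
\E\|f_t-\Phi(\Lag)Y_t\|^2\le c\delta,\qquad\E\big\|f_{n+1}-\E[X_{n+1}\mid X_1,\dots,X_n]\big\|^2\le c\,n^{-1}\log^2n .
\]
\end{lemma}

\textbf{Proof.} Let $f'_t=\Sigma^{1/2}(K-\Theta)(\Lag)\xi_t$. By (\ref{Phi}) and Lemma \ref{damp}, $\E\|f'_t-\Phi(\Lag)Y_t\|^2\le c\delta$. Letting $\delta\to0$ shows that $f'_t$ is a function of $X_{t-1},X_{t-2},\dots$. The covariance of $X_t-f'_t$ with $X_{t-k}$ is the $k$th Fourier coefficient of
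\[
\Sigma^{1/2}\Theta K^*\Sigma^{1/2}=\Sigma^{1/2}B(0)^{-1}\widetilde K^*\Sigma^{1/2},
\]
which vanishes for $k\ge1$. By joint Gaussianity, $X_t-f'_t$ is independent of the past, so $f'_t=f_t$. For the last claim take $\delta=n^{-1}\log^2n$, truncate $\Phi$ at degree $n$, and use (\ref{tail}). \qed

\subsection{Lower bound}\label{sec:lower}

Here $\widetilde K$, $B$ and $\Theta$ refer to $K^0$, and $Y^0_t=K^0(\Lag)\xi_t$. Constants $c$ may depend on $(K^0,\Sigma)$ and $\epsilon$, but not on $n$ or on the small numbers $\epsilon_1,\epsilon_2\in(0,1)$ chosen below. Let $\Pi_m$ be the projection onto $E_m=\mathrm{span}(e_{m+1},\dots,e_{2m})$, a space we identify with $\mathbb R^m$. In both parts $m\to\infty$, so fixed basis vectors are eventually orthogonal to $E_m$.

\subsubsection{Proof of Theorem \ref{lower}(i)}

\textbf{Step 1: the prior.} Let $\delta=n^{-\kR(d)}$ and $m=\lceil n\delta\rceil$, so that $m^{-ar}\asymp\delta^D$. If $d=0$, put $u=v=e_1$. If $d\ge1$, the function $\widetilde K(0)\widetilde K^{-1}=\Theta(K^0)^{-1}$ has a pole of order $d$ at some point $z_0$ of the circle, because $\Theta$ is invertible there. In that case choose $u,v$ among the $e_j$ so that $v^\top\widetilde K(0)\widetilde K^{-1}u$ has a pole of order $d$ at $z_0$.

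For $b\in E_m$ define
\[
K^b(z)=(I+z\,u\otimes b)K^0(z).
\]
Since $u\perp b$, its inverse is $K^0(z)^{-1}(I-z\,u\otimes b)$. Also $\|K^b-K^0\|_*\le cm^{ar/2}\|b\|$. We can therefore choose $\tau$ with $m\tau^2\asymp\delta^D$ such that $(K^b,\Sigma)\in\mathfrak U_\epsilon(K^0)$ whenever $\|b\|^2\le2m\tau^2$. Draw $b\sim\mathcal N(0,\tau^2I_m)$ independently of $(\xi_t)$. The standardized observations are
\[
Y_t=Y^0_t+\langle b,Z_{t-1}\rangle u,\qquad Z_t=\Pi_mY^0_t=\Pi_mY_t .
\]
For each fixed $b$, the processes $Y$ and $Y^0$ generate the same pasts and have the same one-step prediction errors. By Lemma \ref{wold}, the standardized $v$-coordinate of $f_{n+1}$ is
\[
f^v=\langle Y_{n+1},v\rangle-\eta,\qquad\eta=\langle\Theta(\Lag)\xi_{n+1},v\rangle .
\]
The variable $\eta$ is independent of $b$ and $(Y_s^0)_{s\le n}$. Its variance is $\|v_0\|^2$, where $v_0=\widetilde K(0)^\top v$.

\textbf{Step 2: the posterior variance.} Let $\mathbf Z$ be the $m\times(n+1)$ matrix with columns $Z_n,\dots,Z_0$, and let $\mathcal D=\sigma(\mathbf Z,X_1,\dots,X_n)$. Given $\mathbf Z$, the variables $Y_1,\dots,Y_{n+1},\eta$ are jointly Gaussian. Hence $f^v$ is Gaussian given $\mathcal D$, with variance
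\[
\mathcal V=\inf_\pi\Var\Big(\sum_{k=0}^n\langle Y_{n+1-k},\pi_k\rangle\,\Big|\,\mathbf Z\Big)-\|v_0\|^2 ,
\]
where $\pi_0=v$ and the other $\pi_k$ are finite real combinations of basis vectors.

Fix $\pi$ and put $h_k=\langle\pi_k,u\rangle$. We identify $h\in\mathbb R^{n+1}$ with the polynomial $\sum h_kz^k$. The conditional variance above equals
\[
\Var\Big(\sum_{k=0}^n\langle Y^0_{n+1-k},\pi_k\rangle\,\Big|\,\mathbf Z\Big)+\tau^2\|\mathbf Zh\|^2 .
\]
The first term is the variance left after linear regression on $\mathbf Z$. This regression changes $\pi_1,\dots,\pi_{n+1}$ by elements of $E_m$, starting from $\pi_{n+1}=0$. The first term is therefore
\[
\|(K^0)^\top\pi'\|_{H^2}^2=\|\widetilde K^\top\pi'\|_{H^2}^2
\]
for a deterministic polynomial $\pi'$ with $\pi'(0)=v$ and $u^\top\pi'=h$. Write $\widetilde K^\top\pi'=v_0+G$, with $G(0)=0$, and let $\psi=\widetilde K^{-1}u$. We obtain
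\begin{equation}\label{var}
\mathcal V\ge\inf\big\{\|G\|_{H^2}^2+\tau^2\|\mathbf Zh\|^2:\ G\in H^2,\ h\in\mathbb R^{n+1},\ h=(v_0+G)^\top\psi\big\}.
\end{equation}

\textbf{Step 3: filters with small excess variance.} Let $\mathcal H$ be the deterministic set of those $h$ in (\ref{var}) that arise from some $G$ with $\|G\|_{H^2}^2\le\epsilon_1\delta$. If $\mathcal H$ is empty, then $\mathcal V\ge\epsilon_1\delta$ and we go to Step 5. Otherwise fix $h^0\in\mathcal H$.

For small $\epsilon_1$, all elements of $\mathcal H$ are large:
\begin{equation}\label{large}
\|h\|\ge c^{-1}\delta^{(1-D)/2}.
\end{equation}
Indeed, if $d=0$ then $|h(0)-1|\le c\sqrt{\epsilon_1\delta}$. If $d\ge1$, evaluate at $z=(1-\delta)z_0$. There $|v_0^\top\psi|\ge c^{-1}\delta^{-d}$, $\|\psi\|\le c\delta^{-d}$ and $\|G\|\le\sqrt{\epsilon_1}$. So $|h(z)|\ge c^{-1}\delta^{-d}$, and $\|h\|^2\ge\delta|h(z)|^2$.

We next show that $\mathcal H$ is close to a space of dimension $m/4$. Let $P(z)=\prod(1-z/z')^d$, the product being over the distinct roots $z'$ of $K^0$ on the circle. It is a real polynomial, and $P\psi$ is bounded on the circle. Hence
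\[
\|P(h-h^0)\|_{H^2}\le c\sqrt{\epsilon_1\delta}\qquad(h\in\mathcal H).
\]
Let $\sigma_1\le\dots\le\sigma_{n+1}$ be the singular values of $h\mapsto Ph$ on $\mathbb R^{n+1}$, with right singular vectors $\varphi_k$. For all $k$ above a fixed constant,
\[
\sigma_k\ge c^{-1}(k/n)^d .
\]
To see this, compute $\|h\|$ and $\|Ph\|$ by Parseval's identity on the roots of unity of order $n+1+\deg P$. Fewer than $k$ of these points lie within $k/(cn)$ of a zero of $P$, and at the others $|P|\ge c^{-1}(k/n)^d$. The complex polynomials that vanish at the former points form a subspace of codimension less than $k$, so the min-max principle applies.

Put $k_1=\lfloor m/4\rfloor$. Let $\mathcal F$ be the span of $h^0$ and the $\varphi_k$ with $k<k_1$, and let $T=\sum_{k\ge k_1}\sigma_k^{-1}\varphi_k\otimes\varphi_k$. Then $\dim\mathcal F\le m/4$, and each $h\in\mathcal H$ can be written as
\begin{equation}\label{split}
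h=h'+Tx,\quad h'\in\mathcal F,\quad\|x\|\le c\sqrt{\epsilon_1\delta},\qquad\text{where}\quad\|T\|_\infty^2\le c\delta^{-D},\quad\|T\|_2^2\le cm\delta^{-D}.
\end{equation}

\textbf{Step 4: the random matrix.} Write $\mathbf Z=\mathbf G+\mathbf D$, where $\mathbf G$ has columns $\Pi_m\xi_t$. For deterministic $h$,
\[
\E\|\mathbf Dh\|^2\le\Big(\sum_{k\ge1}\|\Pi_mK^0_k\|_2\Big)^2\|h\|^2=o(1)\|h\|^2 .
\]
So the restriction of $\mathbf D$ to $\mathcal F$ has expected squared Hilbert--Schmidt norm $o(m)$. By G3, with probability tending to one, $\|\mathbf Zh'\|\ge\sqrt m\|h'\|/5$ for all $h'\in\mathcal F$. By G3 again, $\E\|\mathbf ZT\|_\infty\le c\sqrt m\,\delta^{-D/2}$. Markov's inequality, (\ref{large}) and (\ref{split}) show that, with probability at least $1/2$, every $h\in\mathcal H$ satisfies
\[
\|\mathbf Zh\|\ge\frac{\sqrt m}5\|h\|-c\sqrt m\,\delta^{-D/2}\|x\|\ge\sqrt m\,\delta^{(1-D)/2}\big(c^{-1}-c\sqrt{\epsilon_1}\big).
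\]
Fix $\epsilon_1$ small. Since $m\tau^2\asymp\delta^D$, (\ref{var}) gives $\mathcal V\ge c'\delta$ on this event, for some $c'>0$.

\textbf{Step 5: conclusion.} A normal variable is at least half a standard deviation away from any given number with probability more than $1/2$. Hence, under the prior, the squared error of any $\mathcal D$-measurable estimate of $f^v$ is at least $c'\delta/4$ with probability at least $1/4$. Since $\mathbb P(\|b\|^2>2m\tau^2)\to0$, this probability is at least $1/5$ for some fixed $b$ with $(K^b,\Sigma)\in\mathfrak U_\epsilon(K^0)$. For that $b$ the risk is at least $\langle\Sigma v,v\rangle c'\delta/20$. \qed

\subsubsection{Proof of Theorem \ref{lower}(ii)}

We now perturb $K^0$ on the other side. We show that a predictor with small risk would estimate the perturbation more accurately than is possible.

\textbf{Step 1: the prior.} By Lemma \ref{factor}(b), there are $k\ge1$ and basis vectors $u,v$ with $\gamma=\langle\Theta_{k+1}u,v\rangle\ne0$. Put
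\[
U_t=\langle\xi_{t-k},u\rangle,\qquad\eta_t=\langle\Theta(\Lag)\xi_t,v\rangle,\qquad\text{so that}\quad\E[\eta_{t+1}U_t]=\gamma .
\]
Let $\tau^2=\epsilon_1/n$ and $m=\lceil\epsilon_2n^{1/(1+al)}\rceil$. Draw $b$ uniformly from $\{-\tau,\tau\}^m\subset E_m$. Its squared norm $\|b\|^2=\epsilon_1m/n$ is deterministic and at most $2\epsilon_2$ for large $n$. Define
\[
K^b(z)=K^0(z)(I+z^k\,b\otimes u),\qquad\text{that is,}\qquad Y_t=K^0(\Lag)(\xi_t+U_tb).
\]
The inverse is $(I-z^kb\otimes u)K^0(z)^{-1}$, and $\|K^b-K^0\|_*\le cm^{al/2}\|b\|\le c\sqrt{\epsilon_2}$. For small $\epsilon_2$, all these models lie in $\mathfrak U_\epsilon(K^0)$ and $\|b\|\le1/2$.

\textbf{Step 2: $b$ cannot be estimated.} Let $\mathbf P_b$ be the law of $X_1,\dots,X_{2n}$. We claim that
\begin{equation}\label{KL}
\mathbf{KL}(\mathbf P_b\|\mathbf P_0)\le cn\|b\|^2 .
\end{equation}
The perturbations at times $s\le-n_1$ contribute $\Delta_t=\sum_{s\le-n_1}U_sK^0_{t-s}b$ to $Y_t$, and $\E\|\Delta_t\|^2\le cR^{-2n_1}\|b\|^2$ for $t\ge1$. Let $\Delta'_1,\dots,\Delta'_{2n}$ solve the triangular system $\sum_{0\le j<t}K^0_j\Delta'_{t-j}=\Delta_t$, with $K^0_0=I$, and put $\Delta'_s=0$ for $s\le0$. Solving this system multiplies norms by at most $c^n$. Taking for $n_1$ a large multiple of $n$, we get $\sum_s\E\|\Delta'_s\|^2\le c\|b\|^2$.

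Let $\Xi_s=\mathbf 1\{s>-n_1\}U_sb+\Delta'_s$. Then $Y_t=K^0(\Lag)(\xi_t+\Xi_t)$ for $1\le t\le2n$, and $\Xi_s$ is a function of $\xi_{s-1},\xi_{s-2},\dots$. By the chain rule and the Cameron--Martin formula, the divergence of the law of $(\xi_s+\Xi_s)_{s\le2n}$ from that of $(\xi_s)_{s\le2n}$ is $\frac12\sum_{s\le2n}\E\|\Xi_s\|^2\le cn\|b\|^2$. Data processing gives (\ref{KL}).

Let $\bar b$ be the posterior mean of $b$. The mutual information between $b$ and the data is at most $cn\|b\|^2$. The coordinates of $b$ are independent, so it dominates the sum of the informations on the coordinates. Pinsker's inequality then gives $\E\|\bar b\|^2\le2\tau^2cn\|b\|^2$. Fix $\epsilon_1$ so that this is at most $\|b\|^2/2$. For any integrable estimator $\widehat b$ based on $X_1,\dots,X_{2n}$,
\[
\tfrac12\|b\|^2\le\E\|b-\bar b\|^2=\E\langle b-\widehat b,b-\bar b\rangle\le2\|b\|\,\E\|b-\widehat b\| .
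\]
Thus
\begin{equation}\label{noest}
\E\|\widehat b-b\|\ge\|b\|/4 .
\end{equation}

\textbf{Step 3: a moment identity with small noise.} In this step $b$ is fixed, $\|\cdot\|_{L^2}$ is the root mean square, and all bounds are uniform in $b$. By Lemma \ref{wold}, $\eta_t$ is the error of the best linear forecast of $\langle Y^0_t,v\rangle$. Hence there is a finite filter $(\pi_j)$, involving finitely many basis vectors and with $\pi_0=v$, such that
\[
\chi^0_t=\sum_j\langle Y^0_{t-j},\pi_j\rangle\qquad\text{satisfies}\qquad\|\chi^0_t-\eta_t\|_{L^2}\le\epsilon_2 .
\]
This filter does not depend on $n$. Define $\chi_t$ in the same way from $Y$. Put $Z_t=\Pi_mY_t$, $Z_t^0=\Pi_mY_t^0$ and
\[
W_t=\E[\chi_{t+1}\mid X_t,X_{t-1},\dots].
\]
For large $n$ every $\pi_j$ is orthogonal to $E_m$, and $\sum_{j\ge1}\|K^0_jb\|\le cm^{-ar/2}\|b\|$. Therefore $\chi_t-\chi^0_t$ and $Z_t-Z^0_t-U_tb$ both have $L^2$ norm $o(\|b\|)$. The covariance of $Z_t$ is bounded by (\ref{cov}), and $\E[W_tZ_t]=\E[\chi_{t+1}Z_t]$. With $b_0=\E[\chi^0_{t+1}Z^0_t]$, which does not depend on $b$, we get
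\begin{equation}\label{mom}
\big\|\E[W_tZ_t]-b_0-\gamma b\big\|\le(\epsilon_2+o(1))\|b\| .
\end{equation}

We also claim that
\begin{equation}\label{smallW}
\|W_t\|_{L^2}\le\epsilon_2+c\|b\|+o(1).
\end{equation}
It suffices to bound by $c\|b\|$ the projection of $\eta_{t+1}$ on the closed span of $Y_t,Y_{t-1},\dots$. A finite linear combination of their coordinates has the form $V=\sum_{j\ge0}\langle\xi_{t-j}+U_{t-j}b,\alpha_j\rangle$. The same combination of coordinates of $Y^0$ is $V^0=\sum_j\langle\xi_{t-j},\alpha_j\rangle$, which is orthogonal to $\eta_{t+1}$. Moreover $\|V-V^0\|_{L^2}\le\|b\|\,\|V^0\|_{L^2}$, and hence $\|V-V^0\|_{L^2}\le2\|b\|\,\|V\|_{L^2}$. So $|\E[\eta_{t+1}V]|\le c\|b\|\,\|V\|_{L^2}$, which proves (\ref{smallW}).

\textbf{Step 4: from a predictor to an estimator.} Suppose a predictor has risk at most $\mathcal R$ on $\mathfrak U_\epsilon(K^0)$. The variable $W_t$ is the standardized $v$-coordinate of $f_{t+1}$ plus a known function of finitely many recent observations. Replacing $f_{t+1}$ by the predictor applied to $X_{t-n+1},\dots,X_t$ gives a statistic $\widehat W_t$ with $\E(\widehat W_t-W_t)^2\le c\mathcal R$. Set
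\[
\widehat b=\frac1\gamma\Big(\frac1n\sum_{t=n}^{2n-1}\widehat W_tZ_t-b_0\Big).
\]
The matrix with columns $Z_n,\dots,Z_{2n-1}$ has expected squared operator norm at most $cn$, by (\ref{cov}), G2 and G3. The Cauchy--Schwarz inequality gives
\[
\E\Big\|\frac1n\sum_t(\widehat W_t-W_t)Z_t\Big\|\le c\sqrt{\mathcal R}.
\]
For each coordinate $j$, the vector $(Z_{t,j})_t$ has covariance at most $cI$. The Gaussian fourth moment formula therefore gives $\Var\sum_tW_tZ_{t,j}\le cn\|W_t\|_{L^2}^2$. Combining these bounds with (\ref{noest}), (\ref{mom}) and (\ref{smallW}), we find
\[
\tfrac14\sqrt{\epsilon_1m/n}\le c\sqrt{\mathcal R}+c\big(\sqrt{\epsilon_2}+o(1)\big)\sqrt{m/n}.
\]
Choose $\epsilon_2$ small compared with $\epsilon_1$. Then $\mathcal R\ge c^{-1}\epsilon_1m/n$, which is of order $n^{-\kL}$. The argument includes the case $l=0$. \qed

\subsection{Upper bound}

We treat the three bounds of Theorem \ref{upper} together. Let $\kappa$ be the exponent claimed, with $d=d_0$ for the class $\mathfrak M$, and suppose for now that $\kappa>0$. Since $\|\widehat X_{n+1}\|\le\beta_n$, the risk is bounded for bounded $n$, so we may take $n$ large. Put
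\[
\delta=n^{-\kappa},\qquad m=n\delta .
\]
Let $\mu$ be the power of $2$ in $(m^{-a}/2,m^{-a}]$, and let $S=\Sigma/\mu$. The definition of $\kappa$ gives
\begin{equation}\label{bal}
\mu^r\le\delta^D,\qquad\text{and}\qquad\mu^l\le\delta\ \text{ if $K$ has an interior root}.
\end{equation}
For $i\le N$, let $\zeta_i$ be a nearest grid point to $(1-2\delta)\omega_i$, and let $\zeta_i=0$ for $i>N$. Then (\ref{zeta}) holds and $\nu=(\mu,\zeta)$ is a tuning. We analyse this tuning first.

\subsubsection{Approximation of the best forecast}

\begin{proposition}\label{approx}
There are deterministic $\Psi^{(j)}\in\mathcal S_2$ such that
\[
\sum_{j\ge1}w_j^{-2}\|\Psi^{(j)}\|_2^2\le c\delta,\qquad
\E\Big\|f_t-\mu^{-1}\sum_{j\ge1}\Psi^{(j)}\Sigma^{1/2}\sum_{k<n_0}\phi_{j,k}X_{t-1-k}\Big\|^2\le c\delta .
\]
\end{proposition}

\textbf{Proof.} Let $\Psi=\Phi(I+S)^{-1}$. For $0\le s\le2$ we have $\|\Sigma^{s/2}(I+S)^{-1}\|_\infty\le\mu^{s/2}$. Apply this in (\ref{Phi}), with $s=r$ for the term containing $K-I$ and with $s=l$ for the term containing $I-\Theta$. The latter is absent when there is no interior root. Lemmas \ref{factor} and \ref{damp} and (\ref{bal}) give
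\begin{equation}\label{Psi}
\|\Psi\|_{H^2}^2\le c\delta+c\mu^r\delta^{1-D}\le c\delta,\qquad\sup_{|z|\le R_1}\|q\Psi\|_2^2\le c\delta .
\end{equation}
Expand $\Psi(z)/z=\sum_j\Psi^{(j)}\phi_j(z)$. By Bessel's inequality $\|\Psi^{(j)}\|_2^2\le c\delta$, which suffices for $j\le N$. For $j=N+1+k$ with $k\ge0$, the function $\phi_j=z^k\prod_{i\le N}(z-\bar\zeta_i)/q$ has modulus one on the circle. Hence
\[
\Psi^{(j)}=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{q(z)\Psi(z)}{z^{k+2}\prod_{i\le N}(z-\bar\zeta_i)}\,dz .
\]
Moving the contour to $|z|=R_1$ gives $\|\Psi^{(j)}\|_2\le c\sqrt\delta\,R_1^{-k}$. This proves the first bound.

Without the restriction $k<n_0$, the forecast in the statement would be
\[
\mu^{-1}\Psi(\Lag)\Sigma^{1/2}X_t=\Psi(\Lag)SY_t=\Phi(\Lag)Y_t-\Psi(\Lag)Y_t .
\]
Its mean squared distance to $f_t$ is at most $c\delta$, by Lemma \ref{wold} and (\ref{Psi}). The restriction removes the Taylor coefficients of $\Psi S=\Phi(I+S)^{-1}S$ of degree above $n_0$. By (\ref{tail}) their contribution is smaller than any power of $n$, since $n_0\delta\asymp n^{1-\kappa}$. \qed

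\subsubsection{Risk of one ridge regression}

Let $\Omega$ be the event $\frac12(C+\mu I)\le\widehat C+\mu I\le\frac32(C+\mu I)$. It depends only on $X_1,\dots,X_{n_0}$. Lemma \ref{conc} in the Appendix gives $\mathbb P(\Omega^c)\le ce^{-n/c}$. Unless stated otherwise, sums over $t$ range over $n_0<t\le2n_0$.

\begin{proposition}\label{ridge}
$\E\,\mathbf 1_\Omega\sum_t\|y_{t,\nu}-f_t\|^2\le cm$.
\end{proposition}

\textbf{Proof. First step.} Sequential ridge regression satisfies the identities (see \cite{ZK})
\begin{equation}\label{ident}
\sum_t\frac{\|X_t-\widehat y_t\|^2}{1+g_t}=\min_F\Big\{\sum_t\|X_t-Fx_t\|^2+n\|F\|_2^2\Big\},\qquad
\prod_t(1+g_t)=\det\Big(I+\frac1n\sum_tx_t\otimes x_t\Big).
\end{equation}
Indeed, the criterion up to time $t-1$ equals its minimum plus $\|(F-F_{t-1})V_{t-1}^{1/2}\|_2^2$, where the minimizer satisfies $F_{t-1}x_t=\widehat y_t$. Adding the next term raises the minimum by $\|X_t-\widehat y_t\|^2/(1+g_t)$. The second identity is the rank-one update formula for determinants.

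Take for $F$ the operator with blocks $w_j^{-1}\Psi^{(j)}\Sigma^{1/2}(\widehat C+\mu I)^{-1/2}$. Then $Fx_t$ is the forecast of Proposition \ref{approx}, and $\|F\|_2^2\le c\delta$ on $\Omega$. The error $X_t-f_t$ is centered and independent of the past, with $\E\|X_t-f_t\|^2\le\tr\,C\le c$. Taking expectations in (\ref{ident}) and using $g/(1+g)\le\log(1+g)$, we obtain
\begin{equation}\label{first}
\E\,\mathbf 1_\Omega\sum_t\frac{\|f_t-\widehat y_t\|^2}{1+g_t}\le cm+c\,\E\,\mathbf 1_\Omega\sum_t\log(1+g_t).
\end{equation}

\textbf{Second step.} Define $x^0_t$ as in (\ref{feat}), with $\Sigma$ in place of $\widehat C$. By (\ref{cov}) and the orthonormality of the $\phi_j$, its covariance is at most $c\Gamma$, where $\Gamma$ is block diagonal with blocks $w_j^2S(I+S)$. For $0<y\le1$, comparison with integrals gives
\begin{equation}\label{Ny}
\mathcal L(y):=\log\det(I+y\Gamma)\le\sum_{j,k\ge1}\ \sum_{s\in\{a,2a\}}\log\big(1+cyw_j^2(m/k)^s\big)\le cm\,y^{1/(2a)} .
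\end{equation}
Here we used $\sum_k\log(1+(x/k)^s)\le c_sx$ for $s>1$ and $x>0$, and $\sum_jw_j^{1/a}<\infty$.

Let $J$ be any set of times, possibly random. Deleting the regressors outside $J$ can only increase $g_t$ for $t\in J$. On $\Omega$, the Gram matrix of the $x_t$ is at most $c$ times that of the $x_t^0$. For positive trace-class $T,T_0$, concavity gives $\log\det(I+T)\le\log\det(I+T_0)+\tr((I+T_0)^{-1}T)$. With (\ref{ident}), these three facts show that on $\Omega$
\begin{equation}\label{sub}
\sum_{t\in J}\log(1+g_t)\le\mathcal L(y)+\frac cn\sum_{t\in J}Q_t(y),\qquad Q_t(y)=\|(I+y\Gamma)^{-1/2}x^0_t\|^2 .
\end{equation}
Moreover $\E Q_t(y)\le c\mathcal L(y)/y$. Taking $y=1$ and all times, we see that the right side of (\ref{first}) is at most $cm$.

\textbf{Third step.} It remains to handle $J=\{t:g_t>1\}$, where the forecast is $0$. We count these times by a determinant, as is common for linear bandits \cite[Chapter 19]{LS}. Take $y=\sqrt\delta$, so that $\E Q_t(y)\le cn\sqrt\delta$. By G1, outside an event of probability at most $2n\exp(-\delta^{-1/2}/c)$, the last term of (\ref{sub}) is at most $|J|/2$. Then
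\[
(\log2-\tfrac12)|J|\le\mathcal L(\sqrt\delta)\le cm\,\delta^{1/(4a)} .
\]
By G1, $\E\max_t\|f_t\|^2\le c\log n$ and $\E\|f_t\|^4\le c$. Using the Cauchy--Schwarz inequality on the exceptional event, we get
\[
\E\,\mathbf 1_\Omega\sum_{t\in J}\|f_t\|^2\le cm\,\delta^{1/(4a)}\log n+c\le cm .
\]
For $t\notin J$, $\|y_{t,\nu}-f_t\|^2\le2\|\widehat y_t-f_t\|^2/(1+g_t)$, and (\ref{first}) applies. \qed

\subsubsection{Proof of Theorem \ref{upper}}

Lemma \ref{agg} in the Appendix gives, along every trajectory,
\[
\sum_t\|X_t-\widehat f_t\|^2\le\sum_t\|X_t-y_{t,\nu}\|^2+(8\log|\mathcal T|+2)\beta_{2n_0}^2 .
\]
Multiply by $\mathbf 1_\Omega$ and take expectations. Both forecasts are functions of the past, so $X_t$ can be replaced by $f_t$ on both sides. By G1, $\E\beta_n^2\le c\log n$ and $\E\beta_n^4\le c\log^2n$. On $\Omega^c$ use $\|\widehat f_t\|\le\beta_n$ and the Cauchy--Schwarz inequality. With Proposition \ref{ridge}, this yields
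\[
\sum_t\E\|\widehat f_t-f_t\|^2\le cm+c\log^3n\le cn\delta .
\]
By stationarity, the $t$th term in (\ref{pred}) has risk $\E\|\widehat f_t-f_t\|^2$. Convexity gives $\mathcal R_n(\widehat X_{n+1})\le c\delta$.

If $\kappa=0$, apply the same aggregation inequality to the zero forecast. It gives $\mathcal R_n(\widehat X_{n+1})\le\E\|f_t\|^2+cn^{-1}\log^3n\le c$. \qed

\subsection{Proofs of the corollaries}

\textbf{Proof of Corollary \ref{main}.} Let $d=d(K^0)$. After enlarging $M$, the local model is contained in $\mathfrak M_d$, and in $\mathfrak M_d^+$ if $K^0$ has no interior root. Theorems \ref{lower} and \ref{upper} give the table. For the global statements, apply this to $K^0=I+(g-1)e_1\otimes e_1$ with $g(z)=(1-z)^d$ or $g(z)=(1-z)^d(1-2z)$. The last claim follows from the final assertion of Theorem \ref{upper} when $l>0$, and from Theorem \ref{lower}(ii) when $l=0$. \qed

\textbf{Proof of Corollary \ref{stair}.} Let $d=\lfloor\Lambda\rfloor$, and choose $R_2$ in Lemma \ref{factor} so that $\Lambda R_2^2<d+1$. The squared moduli of the eigenvalues of $\theta$ sum to at most $\Lambda$, so $N\le d$. As there is no interior root, (\ref{PK}) gives $\|K(z)^{-1}\|_\infty\le c(1-|z|)^{-d}$ in the unit disc, with $c$ now depending also on $\Lambda$. The class is thus contained in $\mathfrak M_d^+$ for a larger $M$, and Theorem \ref{upper} applies.

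For the lower bound take $\theta^0=-\sum_{j\le d}e_j\otimes e_j+s\sum_{j<d}e_j\otimes e_{j+1}$, with $s>0$ so small that $\|\theta^0\|_2^2<\Lambda$. Then $d(I+z\theta^0)=d$. The alternatives in the proof of Theorem \ref{lower}(i) are
\[
(I+z\,u\otimes b)(I+z\theta^0)=I+z(\theta^0+u\otimes b).
\]
They belong to the class when $M$ is large and $\epsilon$ is small. \qed

\section{Appendix}

\subsection{A concentration inequality}

\begin{lemma}\label{conc}
Let $(K,\Sigma)\in\mathfrak M$ and $\mu\asymp m^{-a}$, where $m=n^{1-\kappa}$ and $0<\kappa<1$. For large $n$, $\mathbb P(\Omega^c)\le ce^{-n/c}$.
\end{lemma}

\textbf{Proof.} Let $W_t=(C+\mu I)^{-1/2}X_t$, with covariance $Q=C(C+\mu I)^{-1}$ and empirical covariance $\widehat Q$ over $1\le t\le n_0$. It suffices to show $\|\widehat Q-Q\|_\infty\le1/2$. By (\ref{cov}), $\tr\,Q\le cm$, and the joint covariance of the $W_t$ is dominated by that of independent vectors with covariance $cQ$.

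Fix a small $s>0$. Let $E$ be the span of the eigenvectors of $Q$ with eigenvalue above $s$, so that $\dim E\le cm/s$. For a unit vector $v$, the Gaussian vector $(\langle W_t,v\rangle)_t$ has covariance at most $cI$. Bernstein's inequality for weighted chi-square variables gives
\[
\mathbb P\big(|\langle(\widehat Q-Q)v,v\rangle|>s\big)\le2e^{-s^2n/c}.
\]
Take a union bound over a $1/4$-net of the unit sphere of $E$, which has at most $9^{\dim E}=e^{o(n)}$ points. Except with exponentially small probability, the compression of $\widehat Q-Q$ to $E$ has norm at most $2s$.

By G2 and G3, the map $v\mapsto(\langle W_t,v\rangle)_t$ on $E^\perp$ has norm at most $c(\sqrt{sn}+\sqrt m)$, except with probability $e^{-n}$. The compressions of $\widehat Q$ and $Q$ to $E^\perp$ then have norm at most $cs$. By positivity the off-diagonal block of $\widehat Q$ has norm at most $c\sqrt s$, and that of $Q$ is zero. So $\|\widehat Q-Q\|_\infty\le c\sqrt s\le1/2$ for $s$ small. \qed

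\subsection{Aggregation of unbounded forecasts}

The following is a Hilbert space version of the adaptive clipping argument of \cite{Ger}. Note that $\beta_{n_0}>0$ almost surely.

\begin{lemma}\label{agg}
For every $\nu\in\mathcal T$,
\[
\sum_t\|X_t-\widehat f_t\|^2\le\sum_t\|X_t-y_{t,\nu}\|^2+(8\log|\mathcal T|+2)\beta_{2n_0}^2 .
\]
\end{lemma}

\textbf{Proof.} Put $\alpha_t=1/(8\beta_{t-1}^2)$ and
\[
L_{t,\nu}=\sum_{n_0<s\le t}\big\|[X_s]_s-[y_{s,\nu}]_s\big\|^2,\qquad
\mathcal M_t(\alpha)=-\frac1\alpha\log\Big(\frac1{|\mathcal T|}\sum_{\nu'\in\mathcal T}e^{-\alpha L_{t,\nu'}}\Big).
\]
The function $y\mapsto\exp(-\alpha_t\|[X_t]_t-y\|^2)$ is concave on the ball of radius $\beta_{t-1}$. Hence
\[
\|[X_t]_t-\widehat f_t\|^2\le\mathcal M_t(\alpha_t)-\mathcal M_{t-1}(\alpha_t).
\]
Since $\mathcal M_t$ is nonincreasing in $\alpha$ and $\alpha_{t+1}\le\alpha_t$, these bounds sum to at most
\[
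\mathcal M_{2n_0}(\alpha_{2n_0})\le L_{2n_0,\nu}+8\beta_{2n_0}^2\log|\mathcal T| .
\]
Projections onto a ball are $1$-Lipschitz, so $L_{2n_0,\nu}\le\sum_t\|X_t-y_{t,\nu}\|^2$. Finally, $\|X_t-[X_t]_t\|=\beta_t-\beta_{t-1}$ and $\|[X_t]_t-\widehat f_t\|\le2\beta_{t-1}$. Therefore
\[
\|X_t-\widehat f_t\|^2\le\|[X_t]_t-\widehat f_t\|^2+2(\beta_t^2-\beta_{t-1}^2),
\]
and the last terms telescope. \qed

\end{document}
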